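# Iterative Magnitude Pruning Breaks the Kernel Barrier for Sparse Random Features

Claude

*Autonomous unpublished manuscript*

## Abstract

SHRIMP (Xie, Shi, Schaeffer and Ward, 2021) fits a sparse random feature model by minimum $\ell_2$-norm regression, deletes the fraction $p$ of features with the smallest coefficients, and repeats. It often generalizes far better than the unpruned model, but it has had no generalization bound. We determine its sample complexity, up to logarithmic factors, for targets that depend on $q$ of $d$ Boolean variables under an arbitrary input distribution. For fixed $q$ and $p$ bounded away from zero, the answer is $1/(1-p)$. A constant-rate run with $T$ fits therefore needs $d^{q/T}$ samples, the $T$-th root of what a kernel method needs. At any fixed rate, $\mathrm{polylog}(d)$ samples suffice.

With weight decay, the upper bound extends to continuous inputs and noisy labels, and to sums of order-$q$ interactions of independent variables. Without weight decay or independence, a sum of two terms can already defeat the algorithm. The upper bounds come from one deterministic inequality: every round of pruning is competitive with the $\ell_1$-regularized fit on the features that it discards.

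## 1 Introduction

A function of many variables often depends on a few small groups of them. Sparse random feature models (Hashemi et al., 2021) exploit this by drawing $n$ Fourier features for each of the $\binom dq$ groups of $q$ variables. An $\ell_2$ fit of all these features is a kernel method, and kernel methods need on the order of $d^q$ samples even to learn a product of $q$ unknown coordinates (Daniely and Malach, 2020; Kamath et al., 2020). An $\ell_1$ fit needs far fewer samples but requires a much more expensive solver.

Xie et al. (2021) proposed SHRIMP, which applies the iterative magnitude pruning (IMP) of Frankle and Carbin (2019) to this model and solves only least-squares problems. In their experiments it often beats both the $\ell_2$ and the $\ell_1$ fit by orders of magnitude. Their generalization theorem concerns a different estimator, thresholded basis pursuit, and they leave a bound for SHRIMP open.

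The usual tools of sparse recovery do not apply. When $m\ll d^q$, the first fit can be as inaccurate as the zero predictor, yet it decides which features are lost permanently. Every later design matrix depends on the labels. Features on the same group of variables are also highly correlated.

We do not try to show that the useful features survive. We look at the round in which they are discarded, and show that the fit in that round must already be good. This leads to four results.

1. **A principle for IMP.** For every dictionary and convex loss, each iterate is competitive with the $\ell_1$-regularized fit on its discarded features (Theorem 1). IMP thus finds a good subnetwork whenever the model contains a sufficiently redundant one.

2. **A distribution-free bound for SHRIMP.** The unregularized algorithm learns any function of $q$ Boolean variables from $(1-p)^{-1}\mathrm{polylog}(d)$ samples (Theorem 2). Under the uniform distribution, it recovers a target of degree $q$ exactly, using polylogarithmically many features when $p$ is fixed (Corollary 2.1).

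3. **A matching lower bound.** The factor $(1-p)^{-1}$ is necessary (Theorem 3). In the worst case, one-shot pruning to a small network is no better than the kernel method, and iterating gives an exponential saving in samples.

4. **Continuous inputs, noise and sums.** Weight decay extends the guarantee to these settings, with independent inputs and nondegenerate terms in the case of sums (Theorem 4). Theorem 2 itself does not extend to two terms (Proposition 5).

### 1.1 Related Work

**Guarantees for Sparse Random Features.** Random Fourier features are due to Rahimi and Recht (2007). Hashemi et al. (2021), Chen and Schaeffer (2021) and Xie et al. (2021) analyze $\ell_1$ methods through coherence or restricted isometry. Saha et al. (2023) analyze hard thresholding pursuit, which can reinstate deleted features. Potts and Weidensager (2024) select groups of variables before running such solvers. Logarithmic dependence on $d$ is classical for $\ell_1$-constrained fits. What is new here is that irreversible pruning of $\ell_2$ fits comes within logarithmic factors of it.

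**Theory of Magnitude Pruning.** The closest work is Elesedy et al. (2020). They prove support recovery for IMP in linear models under a null space condition that makes the unpruned noiseless fit equal to the signal. Guarantees for backward elimination assume full column rank (Couvreur and Bresler, 2000; Ament and Gomes, 2021). Li et al. (2020) give asymptotic formulas for pruning in linear models, and Koyuncu (2026) studies one-shot pruning without retraining. Malach et al. (2020) prove that good subnetworks exist, but not that IMP finds them. Paul et al. (2023) study empirically why iteration is needed.

**Sparse Initialization.** Edelman et al. (2023) show that gradient descent on wide, sparsely initialized networks learns parities from few uniform samples. Their first layer is trained. Here it is frozen, and pruning alone does the feature learning.

| Guarantee | Procedure | Main assumption |
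|---|---|---|
| Hashemi et al.; Xie et al. | basis pursuit | Gaussian inputs, incoherent features |
| Elesedy et al. | IMP | signal in the row space of the design |
| Theorem 2 | SHRIMP | $q$ relevant Boolean variables, any distribution |
| Theorem 4(a) | SHRIMP with weight decay | $q$-variable comparator, any bounded distribution |
| Theorem 4(b) | SHRIMP with weight decay | $K$ order-$q$ interactions, independent inputs |

*Table 1: Guarantees for sparse random features and for IMP.*

### 1.2 Notation

We observe $m\ge3$ independent copies $(x_k,y_k)$ of a pair $(x,y)$ with $x\in[-1,1]^d$ and $y\in[-1,1]$. The risk of $f$ is $\mathrm{err}(f)=\mathbb E(y-f(x))^2$. A random variable and its vector of $m$ sample values share the same letter. We write
$$\langle u,v\rangle_m=\frac1m\sum_k u_k\bar v_k,\qquad \|u\|_m^2=\langle u,u\rangle_m,\qquad \chi_S(x)=\prod_{i\in S}x_i .$$
For a model with $N$ features and a failure probability $\delta\in(0,1)$, put
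$$\Lambda=(\log m)^3\log(4N)+\log(1/\delta).$$
Unless stated otherwise, $C$ denotes constants that depend only on the bandwidth $\sigma$ defined below.

## 2 Preliminaries

The first two definitions follow Hashemi et al. (2021). We use complex exponentials, as in the theoretical part of Xie et al. (2021).

**Definition 2.1 (Blocks of Sparse Features).** Let $\rho=\mathcal N(0,\sigma^2I_q)$ and $M=\binom dq$. For each $S\subseteq[d]$ of size $q$, the *block* $\mathcal B_S$ consists of $n$ features $\phi_j(x)=e^{i\langle w_j,x_S\rangle}$. All $N=nM$ weights $w_j$ are drawn from $\rho$, independently of each other and of the data. The feature matrix is $A=(\phi_j(x_k))\in\mathbb C^{m\times N}$. A vector $c\in\mathbb C^N$ gives the predictor $f_c=\operatorname{Re}\sum_jc_j\phi_j$.

**Definition 2.2 (Bounded $\rho$-norm).** For $g:[-1,1]^q\to\mathbb R$, we write $\|g\|_\rho\le B$ if $g(x)=\int a(w)e^{i\langle w,x\rangle}\,d\rho(w)$ for some $a$ with $|a|\le B$.

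**Definition 2.3 (Top Interaction).** If the coordinates of $x$ are independent, the *top interaction* of $g(x_S)$ is its highest ANOVA component,
$$\psi=\sum_{U\subseteq S}(-1)^{|S\setminus U|}\,\mathbb E[g(x_S)\mid x_U].$$
It satisfies $\mathbb E[g\psi]=\mathbb E\psi^2$, and it is orthogonal to every function that omits a variable of $S$.

**Definition 2.4 (Pruning Schedule).** A *schedule* is a fixed sequence of integers $N=N_0\ge N_1\ge\dots\ge N_T\ge1$ with $N_T\le n/2$. Its *ratio* is $\kappa=\max_tN_t/N_{t+1}$.

Pruning at rate $p$ means $N_t=\lceil N(1-p)^t\rceil$, stopped as soon as $N_t\le n/2$. For $n\ge4$ this gives
$$\kappa\le\frac2{1-p},\qquad T\le\left\lceil\frac{\log 4M}{\log(1/(1-p))}\right\rceil. \tag{1}$$
At a fixed rate, $\kappa=O(1)$ and $T=O(q\log d)$.

## 3 Iterative Magnitude Pruning and the Features It Discards

Algorithm 1 is SHRIMP with an optional weight decay $\alpha$. The iterates of Xie et al. are those with $\alpha=0$.

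> **Algorithm 1 (SHRIMP with weight decay $\alpha\ge0$).**
>
> **Stage I.** Draw the features of Definition 2.1 and set $P_0=[N]$.
>
> **Stage II.** For $t=0,\dots,T-1$:
>
> 1. Among vectors supported on $P_t$, let $c_t$ minimize $\|Ac-y\|_m^2+\alpha N_t\|c\|_2^2$, and let $J_t$ be the minimum. If $\alpha=0$, take $c_t=A_{P_t}^\dagger y$.
> 2. Let $P_{t+1}$ consist of the $N_{t+1}$ indices in $P_t$ with the largest $|c_{t,j}|$, breaking ties arbitrarily. The *discarded set* is $D_t=P_t\setminus P_{t+1}$.
>
> **Output.** Return $\hat f=f_{c_{\hat t}}$. If $\alpha>0$, the index $\hat t$ minimizes $J_t$. If $\alpha=0$, it minimizes $N_t\|c_t\|_2^2$ among the iterates of least training error.

**Model Selection and Cost.** Xie et al. select the iterate on a validation set. Our upper bounds transfer to that rule if predictions are clipped to $[-1,1]$. By Hoeffding's inequality, $m'$ validation points add $O(\sqrt{\log(2T/\delta)/m'})$ to the risk. At a fixed rate, the fits cost $O(Nm^2+Tm^3)$ operations in total, which is $d^q\,\mathrm{polylog}(d)$ at the sample sizes below.

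The next theorem makes no assumption on the features.

**Theorem 1 (An Iterate Competes with Its Discarded Features).** *Let $\alpha>0$, and replace the squared loss in Algorithm 1 by any convex $\mathcal L:\mathbb C^N\to(-\infty,\infty]$ for which the minimizer $c_t$ exists. Then every $b$ supported on $D_t$ satisfies*
$$\mathcal L(c_t)+\alpha N_t\|c_t\|_2^2\ \le\ \mathcal L(b)+\alpha\kappa\|b\|_1^2 .$$
*For the squared loss with $\alpha=0$, if $b$ is supported on $D_t$ and $Ab=y$, then $Ac_t=y$ and*
$$\|c_t\|_1^2\le N_t\|c_t\|_2^2\le\kappa\|b\|_1^2 .$$

The link between $\ell_1$ norms and reweighted $\ell_2$ norms is classical (Elfving, 1952; Micchelli and Pontil, 2005). The point of Theorem 1 is that the comparison holds on the discarded set. With the hinge loss, it also covers the recursive feature elimination of Guyon et al. (2002).

**Corollary 1.1 (Redundant Tickets).** *Let $\mathcal B$ be a set of $n$ features. Suppose that every subset of $\mathcal B$ of size at least $n/(2T)$ supports a vector $b$ with $Ab=y$ and $\|b\|_1\le R$. Then the output of Algorithm 1 with $\alpha=0$ interpolates the data, and $N_{\hat t}\|c_{\hat t}\|_2^2\le\kappa R^2$.*

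**Connection to the Lottery Ticket Hypothesis.** View $\mathcal B$ as a winning ticket in a two-layer network. If this ticket can be refitted from any $1/(2T)$ fraction of its neurons, then IMP finds a subnetwork of comparable $\ell_1$ norm. The other $N-n$ neurons can be arbitrary. Their number enters only through $T$, which is logarithmic in $N/n$ at a fixed rate.

## 4 Theoretical Analysis

We first show that a block of random features is a redundant ticket, which gives the main upper bound. All proofs are in the appendix.

**Theorem 2 (Generalization Bound for SHRIMP).** *Let $x$ have any distribution on $\{\pm1\}^d$, and let $y=g(x_S)$ with $|S|=q$ and $|g|\le1$. Run Algorithm 1 with $\alpha=0$, any schedule, and $n\ge CT^2(3^q+\log(1/\delta))$. With probability at least $1-2\delta$,*
$$\mathrm{err}(\hat f)\le C^q\,\frac{\kappa\,T^4\Lambda}{m}.$$

For fixed $q$, $p$, $\delta$ and accuracy, $n=O(\log^2d)$ and $m=(\log d)^{5+o(1)}$ suffice. The irrelevant variables may be arbitrarily correlated with the relevant ones. Since $g$ may ignore some of its arguments, $q$ need only be an upper bound on the number of relevant variables.

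**Corollary 2.1 (Exact Recovery by a Small Ticket).** *In Theorem 2, let $x$ be uniform and suppose that $\gamma=|\mathbb E[y\chi_S]|>0$. Put $s=n\kappa T^4/\gamma^2$. There are constants $C_1,C_2$, depending only on $\sigma$, with the following property. If $m\ge C_2^q\,s\,(\Lambda+\log d)$, then with probability at least $1-3\delta$,*
$$N_{\hat t}\le C_1^q\,s\qquad\text{and}\qquad\hat f(x)=g(x_S)\ \text{ for all }x\in\{\pm1\}^d .$$

For example, at rate $20\%$ and fixed $q$, SHRIMP recovers a $q$-parity exactly from $(\log d)^{7+o(1)}$ samples. It keeps $O(\log^6d)$ of its $n\binom dq$ features.

The dependence on $\kappa$ in Theorem 2 cannot be improved.

**Theorem 3 (Matching Lower Bound).** *Fix $q$ and $\sigma$, and let $d\to\infty$. Let $n\ge1$ and $\kappa_0=N_0/N_1\le4M$ depend arbitrarily on $d$, and suppose that*
$$\log d\le m\le\kappa_0/(\log d)^{q+2}.$$
*There is a distribution on $\{\pm1\}^d$, depending only on $d$, $q$ and $\kappa_0$, such that for $y=x_1\cdots x_q$ and $\alpha=0$, with probability $1-o(1)$,*
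$$\mathrm{err}(f_{c_0})\ge\tfrac14-o(1)\qquad\text{and}\qquad\mathrm{err}(f_{c_t})\ge\tfrac34\ \text{ for all }t\ge1 .$$

**Remark 3.1.** By (1), the rate with $1/(1-p)=(4M)^{1/T}$ finishes within $T$ fits. For fixed $T$ and polylogarithmic $n$ as in Theorem 2, Theorems 2 and 3 show that its worst-case sample complexity is
$$d^{\,q/T}\quad\text{up to logarithmic factors.}$$
The case $T=1$ is the unpruned model. One-shot pruning to $n\cdot\mathrm{polylog}(d)$ features has $\kappa_0=d^q/\mathrm{polylog}(d)$, so it also needs nearly $d^q$ samples.

We next allow continuous inputs, noise and several terms.

**Theorem 4 (Generalization Bounds for Order-$q$ Functions).** *Let $f(x)=\sum_{\ell=1}^Kg_\ell(x_{S_\ell})$, where the $S_\ell$ are distinct sets of size $q$ and $\|g_\ell\|_\rho\le B$. Assume one of the following.*

*(a) $K=1$, and the distribution of $(x,y)$ on $[-1,1]^d\times[-1,1]$ is arbitrary.*

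*(b) The coordinates of $x$ are independent, $\mathbb E[y\mid x]=f(x)$, and the top interaction $\psi_\ell$ of each $g_\ell$ satisfies $\mathbb E\psi_\ell^2\ge\gamma^2>0$.*

*For each $\varepsilon\in(0,1)$ there is a constant $\nu$, depending only on $q,\sigma,K,B,\gamma,\varepsilon$, with the following property. If*
$$n\ge(2T)^\nu\log(2/\delta),\qquad0<\alpha\le\frac1{\kappa(2T)^\nu},\qquad m\ge\frac{\nu\Lambda}\alpha,$$
*then with probability at least $1-4\delta$,*
$$\mathrm{err}(\hat f)\le\mathrm{err}(f)+\varepsilon .$$
*In case (b), the same bound holds for some iterate with at most $n/\alpha$ features.*

At a fixed rate and accuracy, $n$, $1/\alpha$ and $m$ can all be taken polylogarithmic in $d$. For $q=1$, the condition on $\psi_\ell$ only requires each term to be nonconstant, so case (b) covers sparse additive models.

Finally, the restriction to one block in Theorem 2 is necessary.

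**Proposition 5 (Two Terms Can Defeat SHRIMP).** *Let $q=1$ and $\alpha=0$, fix $\sigma$ and $p\in(0,1)$, and let $d\to\infty$. There is a distribution on $\{\pm1\}^d$ with the following property. For $y=(x_1+x_2)/2$, any $n\ge1$ and $\log^2d\le m\le d/\log^3d$, with probability $1-o(1)$ every iterate has risk at least $\frac14-o(1)$.*

In this example one relevant variable has many copies. They share its coefficient and are pruned together, an effect known empirically as correlation bias (Toloşi and Lengauer, 2011). By Theorem 2, the same problem is solved from $\mathrm{polylog}(d)$ samples with $q=2$. Choosing $q$ above the true interaction order can therefore reduce the sample complexity exponentially.

## 5 Discussion

For functions of few variables, the worst-case sample complexity of SHRIMP is governed by the factor by which one round shrinks the model. The total shrinkage, of order $d^q$, costs only logarithmic factors. This gives a quantitative reason for pruning iteratively.

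Any sum of $K$ terms of order $q$ involves at most $Kq$ variables, so the one-block results apply to it with features of order $Kq$. The price is a width of order $d^{Kq}$. At order $q$, we do not know whether Theorem 4(b) extends to mixed-order sums such as $x_1+x_2x_3$.

The results have further limits:

- For continuous inputs or noise we need weight decay, and the exponent $\nu$ grows with $K$ and $1/\varepsilon$.
- Each complex feature is pruned as a unit. Pruning sines and cosines separately, as in the experiments of Xie et al., splits a block in two and is not covered.
- The bounds grow with $T$, so they say nothing about deleting one feature per round.
- The lower bound uses the first pruning ratio. It is sharp for constant rates, but need not be for other schedules.

## References

- S. Ament and C. Gomes. On the optimality of backward regression: sparse recovery and subset selection. arXiv:2106.03235, 2021.
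- Z. Chen and H. Schaeffer. Conditioning of random feature matrices: double descent and generalization error. arXiv:2110.11477, 2021.
- C. Couvreur and Y. Bresler. On the optimality of the backward greedy algorithm for the subset selection problem. *SIAM J. Matrix Anal. Appl.*, 2000.
- A. Daniely and E. Malach. Learning parities with neural networks. *NeurIPS*, 2020.
- R. M. Dudley. Central limit theorems for empirical measures. *Ann. Probab.*, 1978.
- B. Edelman, S. Goel, S. Kakade, E. Malach and C. Zhang. Pareto frontiers in neural feature learning: data, compute, width, and luck. arXiv:2309.03800, 2023.
- B. Elesedy, V. Kanade and Y. W. Teh. Lottery tickets in linear models: an analysis of iterative magnitude pruning. arXiv:2007.08243, 2020.
- G. Elfving. Optimum allocation in linear regression theory. *Ann. Math. Statist.*, 1952.
- J. Frankle and M. Carbin. The lottery ticket hypothesis: finding sparse, trainable neural networks. *ICLR*, 2019.
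- I. Guyon, J. Weston, S. Barnhill and V. Vapnik. Gene selection for cancer classification using support vector machines. *Machine Learning*, 2002.
- A. Hashemi, H. Schaeffer, R. Shi, U. Topcu, G. Tran and R. Ward. Generalization bounds for sparse random feature expansions. arXiv:2103.03191, 2021.
- P. Kamath, O. Montasser and N. Srebro. Approximate is good enough: probabilistic variants of dimensional and margin complexity. *COLT*, 2020.
- O. Kovrijkine. Some results related to the Logvinenko–Sereda theorem. *Proc. Amer. Math. Soc.*, 2001.
- E. Koyuncu. Theoretical guarantees for one-shot magnitude pruning and compute-adaptive early exit. arXiv:2609.12337, 2026.
- M. Li, Y. Sattar, C. Thrampoulidis and S. Oymak. Exploring weight importance and Hessian bias in model pruning. arXiv:2006.10903, 2020.
- E. Malach, G. Yehudai, S. Shalev-Shwartz and O. Shamir. Proving the lottery ticket hypothesis: pruning is all you need. *ICML*, 2020.
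- C. Micchelli and M. Pontil. Learning the kernel function via regularization. *JMLR*, 2005.
- R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.
- M. Paul, F. Chen, B. Larsen, J. Frankle, S. Ganguli and G. K. Dziugaite. Unmasking the lottery ticket hypothesis: what's encoded in a winning ticket's mask? *ICLR*, 2023.
- D. Potts and L. Weidensager. ANOVA-boosting for random Fourier features. arXiv:2404.03050, 2024.
- A. Rahimi and B. Recht. Random features for large-scale kernel machines. *NeurIPS*, 2007.
- E. Saha, H. Schaeffer and G. Tran. HARFE: hard-ridge random feature expansion. *Sampl. Theory Signal Process. Data Anal.*, 2023.
- N. Srebro, K. Sridharan and A. Tewari. Optimistic rates for learning with a smooth loss. arXiv:1009.3896, 2010.
- L. Toloşi and T. Lengauer. Classification with correlated features: unreliability of feature ranking and solutions. *Bioinformatics*, 2011.
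- J. Tropp. User-friendly tail bounds for sums of random matrices. *Found. Comput. Math.*, 2012.
- R. Vershynin. Introduction to the non-asymptotic analysis of random matrices. In *Compressed Sensing*, Cambridge University Press, 2012.
- R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.
- Y. Xie, B. Shi, H. Schaeffer and R. Ward. SHRIMP: sparser random feature models via iterative magnitude pruning. arXiv:2112.04002, 2021.

# Appendix

Appendix A states the published results that we use. Appendix B proves the upper bounds, and Appendix C proves the lower bounds.

## A Results from the Literature

**(F1) Optimistic rates.** Fix the features and a radius $R\ge1$, and put $\Delta=R^2\Lambda/m$. With probability at least $1-\delta$, every $c$ with $\|c\|_1\le R$ satisfies
$$\mathrm{err}(f_c)\le\|Ac-y\|_m^2+C\big(\|Ac-y\|_m\sqrt\Delta+\Delta\big).$$
This is Theorem 1 of Srebro et al. (2010) for the squared loss, which is $2$-smooth and at most $(R+1)^2$ on this class. The class lies in the $\ell_1$ ball of radius $\sqrt2R$ over $2N$ real functions bounded by one. Its Rademacher complexity is therefore at most $2R\sqrt{\log(4N)/m}$.

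**(F2) Uniform convergence** (Dudley, 1978; Vershynin, 2018, Section 8.3). If $F$ ranges over a real vector space of functions of dimension $k$, the sets $\{F\le0\}$ have VC dimension at most $k$. With probability at least $1-\delta$, their frequencies in $n$ independent draws are all within $C\sqrt{(k+\log(1/\delta))/n}$ of their probabilities.

**(F3) Remez inequality for analytic functions** (Kovrijkine, 2001, Lemma 1). Let $F$ be entire with $|F(0)|\ge1$, and let $H=\max_{|z|\le4}|F(z)|$. For every $E\subseteq[0,1]$ of positive measure,
$$\sup_{[0,1]}|F|\le(C/|E|)^{\log_2H}\sup_E|F|.$$

**(F4) Boolean polynomials** (O'Donnell, 2014, Chapters 3 and 9). A nonzero multilinear polynomial $h$ of degree at most $q$ is nonzero on at least a $2^{-q}$ fraction of the cube. It also satisfies $\|h\|_{L^r}\le(r-1)^{q/2}\|h\|_{L^2}$ for $r\ge2$.

**(F5) Independent columns** (Vershynin, 2012, Theorem 5.62). Let $Z_1,\dots,Z_m$ be independent isotropic vectors in $\mathbb R^D$ of norm $\sqrt D$, where $D\ge m$. Put
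$$\Gamma=\big(\langle Z_k,Z_l\rangle/D\big)_{k,l},\qquad \mu=D^{-1}\mathbb E\max_k\sum_{l\ne k}\langle Z_k,Z_l\rangle^2.$$
Then $\mathbb E\|\Gamma-I\|\le C\sqrt{\mu\log m/D}$.

**(F6) Matrix Chernoff bound** (Tropp, 2012). Let $X_j$ be independent positive semidefinite $m\times m$ matrices with $\|X_j\|\le L$ and $\sum_j\mathbb EX_j=I$. For $0<s<1$,
$$\mathbb P\Big(\Big\|\sum_jX_j-I\Big\|\ge s\Big)\le2me^{-s^2/(3L)}.$$

## B Proofs of the Upper Bounds

### B.1 Proof of Theorem 1 and Corollary 1.1

We may assume that $\mathcal L(b)<\infty$. For $s\in(0,1]$, the vector $c_t+s(b-c_t)$ is supported on $P_t$. Minimality of $c_t$ and convexity of $\mathcal L$ give
$$\mathcal L(c_t)+\alpha N_t\|c_t\|_2^2\le(1-s)\mathcal L(c_t)+s\mathcal L(b)+\alpha N_t\|c_t+s(b-c_t)\|_2^2 .$$
Rearrange, divide by $s$ and let $s\to0$ to obtain
$$\mathcal L(c_t)+2\alpha N_t\|c_t\|_2^2\le\mathcal L(b)+2\alpha N_t\operatorname{Re}(b^*c_t). \tag{2}$$
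A discarded coefficient is no larger in modulus than any of the $N_{t+1}$ retained ones. Hence $|c_{t,j}|\le\|c_t\|_2/\sqrt{N_{t+1}}$ on $D_t$, and
$$2N_t|b^*c_t|\le2\sqrt\kappa\,\|b\|_1\sqrt{N_t}\,\|c_t\|_2\le\kappa\|b\|_1^2+N_t\|c_t\|_2^2 .$$
Substituting this in (2) proves the first claim.

For the second claim, $Ab=y$ makes the system on $P_t$ consistent, so $c_t$ is its minimum-norm solution. Apply the same argument with $\alpha=1$ and with $\mathcal L$ equal to $0$ on $\{Ac=y\}$ and $\infty$ elsewhere. The bound on $\|c_t\|_1$ is Cauchy–Schwarz.

For the corollary, $N_T\le n/2$ implies that $D_0,\dots,D_{T-1}$ together contain at least $n/2$ features of $\mathcal B$. Some $D_t$ contains at least $n/(2T)$ of them. By the theorem, this iterate interpolates and has $N_t\|c_t\|_2^2\le\kappa R^2$. The selected iterate inherits both properties. ∎

### B.2 Proof of Theorem 2

For a complex measure $\mu$ on $[-1,1]^q$, write $s_\mu(w)=\int e^{i\langle w,x\rangle}d\mu(x)$.

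**Lemma 6.** *Let $\theta\in(0,1]$ and $n\ge C\theta^{-2}(3^q+\log(1/\delta))$. With probability at least $1-\delta$ over the weights of a block, the following holds. For every set $D$ of at least $\theta n$ of its features and every $g:\{\pm1\}^q\to[-1,1]$, there is $b$ such that $g=\sum_{j\in D}b_j\phi_j$ on $\{\pm1\}^q$ and $\|b\|_1\le C^q\theta^{-2}$.*

*Proof.* For $a,a'\in\mathbb C$ there is a phase $\omega$ such that
$$|ae^{iw}+a'e^{-iw}|\ge\max(|a|,|a'|)\,|\sin(2w+\omega)|\qquad\text{for all }w\in\mathbb R .$$
Indeed, the modulus of a sum of two complex numbers is at least the distance from either one to the real line spanned by the other. Put $C_0=\sup_\omega\mathbb E|\sin(2w+\omega)|^{-1/2}$, where $w\sim\mathcal N(0,\sigma^2)$. This is finite because $w$ has a bounded density modulo $\pi$.

Let $\mu\ne0$ be supported on $\{\pm1\}^q$, and let $\|\mu\|_\infty$ be the largest modulus of its atoms. Split
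$$s_\mu=e^{iw_1}s_++e^{-iw_1}s_-,$$
where $s_\pm$ depend only on $w_2,\dots,w_q$. For either choice of sign, $\mathbb E_{w_1}|s_\mu|^{-1/2}\le C_0|s_\pm|^{-1/2}$. Choose the part that contains the largest atom and repeat in each coordinate. This gives
$$\mathbb E|s_\mu|^{-1/2}\le C_0^q\|\mu\|_\infty^{-1/2}.$$
With $\tau=(\theta/2)^2C_0^{-2q}$, Markov's inequality yields $\rho\{|s_\mu|\le\tau\|\mu\|_\infty\}\le\theta/2$.

The functions $|s_\mu|^2-\tau^2\|\mu\|_\infty^2$ are real trigonometric polynomials with frequencies in $\{0,\pm2\}^q$, so they lie in a space of dimension $3^q$. By (F2), with probability at least $1-\delta$, each of these sublevel sets contains fewer than $\theta n$ of the weights. On this event, for all $\mu$ and all admissible $D$ and $g$,
$$\Big|\int g\,d\mu\Big|\le2^q\|\mu\|_\infty\le\frac{2^q}\tau\max_{j\in D}\Big|\int\phi_j\,d\mu\Big| .$$
No linear functional therefore separates $g$ from the compact convex set $\{\sum_{j\in D}b_j\phi_j:\|b\|_1\le2^q/\tau\}$. Hence $g$ belongs to this set. ∎

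To prove Theorem 2, apply Lemma 6 to $\mathcal B_S$ with $\theta=1/(2T)$. Corollary 1.1 shows that $Ac_{\hat t}=y$ and
$$\|c_{\hat t}\|_1^2\le N_{\hat t}\|c_{\hat t}\|_2^2\le C^q\kappa T^4. \tag{3}$$
Now apply (F1) with this radius and zero training error. ∎

### B.3 Proof of Corollary 2.1

If $C_2$ is large enough, Theorem 2 gives $\mathrm{err}(\hat f)\le\gamma^2/4$. Hence $|\mathbb E[\hat f\chi_S]|\ge\gamma/2$. Features outside $\mathcal B_S$ are orthogonal to $\chi_S$, so the coefficients in $\mathcal B_S$ have $\ell_1$ norm at least $\gamma/2$. It follows that $\|c_{\hat t}\|_2^2\ge\gamma^2/(4n)$, and (3) gives $N_{\hat t}\le C_1^qs$.

Consequently, $\hat f-g$ is a combination of at most $r=\lceil2^q(C_1^qs+1)\rceil$ monomials of degree at most $q$, and it vanishes on the sample. We show that, with probability at least $1-\delta$, only the zero polynomial has these properties.

Fix $r$ such monomials, and consider the subspace of their span that vanishes on the first $k$ samples. While this subspace is nonzero, the next sample lowers its dimension with conditional probability at least $2^{-q}$, by (F4). For $m\ge2^{q+1}r$, the probability that it is still nonzero after $m$ samples is at most
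$$\mathbb P\big(\mathrm{Bin}(m,2^{-q})<r\big)\le e^{-m2^{-q}/8}.$$
There are at most $(d+1)^{qr}$ choices of monomials. For $C_2$ large enough, the union bound is at most $\delta$. ∎

### B.4 Proof of Theorem 4

For $\eta\in(0,1/8]$, let $V_\eta$ be the smallest centered cube in $\mathbb R^q$ with $\rho(V_\eta)\ge1-\eta$. The following lemma replaces Lemma 6.

**Lemma 7.** *There are $\nu_0,\nu_1\ge1$, depending only on $q,\sigma,\eta$, with the following property. Let $\theta\in(0,1/2]$, $R=\theta^{-\nu_0}$ and $n\ge\theta^{-\nu_1}\log(2/\delta)$. With probability at least $1-\delta$ over the weights of a block:*

*(i) at most $2\eta n$ of the weights lie outside $V_\eta$;*

*(ii) for every set $D$ of at least $\theta n$ features with weights in $V_\eta$, and every $\mu$ of total variation at most one,*
$$\sup_{V_\eta}|s_\mu|\le R\max_{j\in D}|s_\mu(w_j)|+\eta .$$

*Proof.* Constants in this proof depend on $q,\sigma,\eta$. Write $V=V_\eta$, and let $h=\sup_V|s_\mu|$ be attained at $w^\circ$. We first show that
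$$h\ge\eta,\quad E\subseteq V,\quad\rho(E)\ge\theta/2\qquad\Longrightarrow\qquad h\le R\sup_E|s_\mu| . \tag{4}$$

We reduce to a segment, following an idea of Nazarov described by Kovrijkine (2001). The density of $\rho$ is bounded, so $E$ has Lebesgue measure at least $c\theta$. Polar coordinates centered at $w^\circ$ give a vector $e$ of length $\operatorname{diam}V$ such that
$$E'=\{t\in[0,1]:w^\circ+te\in E\}$$
has measure at least $c'\theta$. The function $F(z)=s_\mu(w^\circ+ze)/h$ is entire, with $|F(0)|=1$. For $|z|\le4$ it satisfies $|F(z)|\le\eta^{-1}\exp(4\sqrt q\operatorname{diam}V)$. Thus (F3) gives $1\le(C/\theta)^{C}\sup_{E'}|F|$. Since $\theta\le1/2$, this proves (4) for a suitable $\nu_0$.

Next, partition $V$ into $k\le CR^q$ cubes of side at most $\eta/(qR)$. We have $|s_\mu(w)-s_\mu(w')|\le\|w-w'\|_1$, so $s_\mu$ varies by at most $\eta/R$ on each cell. Apply Hoeffding's inequality to all $2^k$ unions of cells. If $\nu_1$ is large enough, then with probability at least $1-\delta$ every union has empirical frequency within $\min(\eta,\theta/2)$ of its $\rho$-measure.

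The union of all cells gives (i). For (ii), we may assume that $h\ge\eta$. Let $E$ be the union of the cells that contain a weight of $D$. Then $\rho(E)\ge\theta/2$ and $\sup_E|s_\mu|\le\max_{j\in D}|s_\mu(w_j)|+\eta/R$. Now (4) gives (ii). ∎

**Step 1: Facts about the residual.** Put $r_t=y-Ac_t$. Comparison with $c=0$ gives $J_t\le1$, so
$$\|r_t\|_m\le1,\qquad\|c_t\|_1^2\le N_t\|c_t\|_2^2\le1/\alpha .$$
The normal equations are
$$\langle r_t,\phi_j\rangle_m=\alpha N_tc_{t,j}\qquad(j\in P_t). \tag{5}$$
As in the proof of Theorem 1, they imply
$$\sum_{j\in P_t}|\langle r_t,\phi_j\rangle_m|^2\le\alpha N_t,\qquad\max_{j\in D_t}|\langle r_t,\phi_j\rangle_m|\le\sqrt{\kappa\alpha}. \tag{6}$$
They also give $J_t=\langle r_t,y\rangle_m$. Since $|\langle r_t,y-f\rangle_m|\le\frac12J_t+\frac12\|y-f\|_m^2$, we obtain
$$J_t\le\|y-f\|_m^2+2|\langle r_t,f\rangle_m| . \tag{7}$$

Define $s_{t,\ell}(w)=\langle e^{i\langle w,x_{S_\ell}\rangle},r_t\rangle_m$. This has the form $s_\mu$ with $\mu$ of total variation at most one. By Definition 2.2, for every $\eta$,
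$$|\langle r_t,g_\ell\rangle_m|\le B\Big(\sup_{V_\eta}|s_{t,\ell}|+\eta\Big). \tag{8}$$

**Step 2: Reduction.** It suffices to find, with probability at least $1-2\delta$, a round $t<T$ with
$$|\langle r_t,f\rangle_m|\le\varepsilon/8. \tag{9}$$
Indeed, for large $\nu$, Hoeffding's inequality gives $\|y-f\|_m^2\le\mathrm{err}(f)+\varepsilon/4$ with probability at least $1-\delta$. Then (7) gives $J_{\hat t}\le J_t\le\mathrm{err}(f)+\varepsilon/2$. Apply (F1) with radius $\alpha^{-1/2}$, for which $\Delta\le1/\nu$. For large $\nu$, both $f_{c_t}$ and $\hat f$ then have risk at most $\mathrm{err}(f)+\varepsilon$.

**Step 3: Case (a).** Apply Lemma 7 to $\mathcal B_{S_1}$ with $\eta=\min(1/8,\varepsilon/(24B))$ and $\theta=1/(4T)$. Take $\nu$ large enough that $\sqrt{\kappa\alpha}\le\eta/R$.

At least $3n/4$ features of the block have weights in $V_\eta$, and at most $n/2$ features belong to $P_T$. Hence some $D_t$ contains at least $\theta n$ features of the block with weights in $V_\eta$. By (6) and Lemma 7, $\sup_{V_\eta}|s_{t,1}|\le2\eta$. Now (8) gives (9).

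**Step 4: Setup for case (b).** Here all $K$ terms must be fitted in the same round. Let $\eta_0=\min(1/8,\varepsilon/(24KB))$, and let $R_0$ be the value of $R$ in Lemma 7 for the parameters $(\eta_0,1/4)$. Put
$$\tau_0=\Big(\frac{\eta_0}{2R_0}\Big)^2,\qquad B'=2^qB,\qquad\eta=\min\Big(\eta_0,\frac{\tau_0\gamma^2}{16B'}\Big).$$
None of these depends on $T$ or $d$. Let $\theta=1/(4T)$, and let $R$ correspond to $(\eta,\theta)$. Take $\nu$ large enough that $\kappa\alpha\le\min((\eta/R)^2,\tau_0)$.

For large $\nu$, Lemma 7 holds with both pairs of parameters in all $K$ blocks, except with probability $\delta$.

We have $|\psi_\ell|\le B'$ and $\mathbb E[y\psi_\ell]=\mathbb E\psi_\ell^2\ge\gamma^2$. Also $\mathbb E[\phi_j\psi_\ell]=0$ for $j\notin\mathcal B_{S_\ell}$. Since $m\ge\nu\Lambda/\alpha$, Hoeffding's inequality and a union bound give, except with probability $\delta$,
$$\langle y,\psi_\ell\rangle_m\ge\tfrac78\gamma^2,\qquad|\langle\phi_j,\psi_\ell\rangle_m|\le\tfrac18\gamma^2\sqrt\alpha\qquad\text{for all }\ell\text{ and }j\notin\mathcal B_{S_\ell}. \tag{10}$$

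**Step 5: Early rounds discard little of a relevant block.** We claim that if $\alpha N_t\ge\tau_0n$, then $D_t$ contains fewer than $\theta n$ features of $\mathcal B_{S_\ell}$ with weights in $V_\eta$.

Suppose otherwise. By (6) and Lemma 7, $\sup_{V_\eta}|s_{t,\ell}|\le2\eta$. Conditioning on $x_U$ turns an exponential with frequency $w$ into one with frequency $(w_U,0)$, multiplied by a constant of modulus at most one. The new frequency lies in $V_\eta$ whenever $w$ does. The bound (8) therefore holds for each of the $2^q$ terms of $\psi_\ell$, and
$$|\langle r_t,\psi_\ell\rangle_m|\le3B'\eta .$$
By (5), Lemma 7(i) and $|s_{t,\ell}|\le1$,
$$\sum_{j\in\mathcal B_{S_\ell}}|c_{t,j}|\le\frac{2\eta n+2\eta n}{\alpha N_t}\le\frac{4\eta}{\tau_0}.$$
Now write $y=r_t+Ac_t$, and use (10) together with $\|c_t\|_1\le\alpha^{-1/2}$:
$$\tfrac78\gamma^2\le\langle y,\psi_\ell\rangle_m\le3B'\eta+\frac{4B'\eta}{\tau_0}+\tfrac18\gamma^2\le\tfrac7{16}\gamma^2+\tfrac18\gamma^2 .$$
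This contradiction proves the claim.

**Step 6: A good round.** Let $t$ be the first round with $\alpha N_t<\tau_0n$. It satisfies $t\le T-1$, because $\alpha N_{T-1}\le\alpha\kappa n/2<\tau_0n$.

By Step 5, each relevant block has lost at most $T\theta n=n/4$ features with weights in $V_\eta\supseteq V_{\eta_0}$. It therefore retains at least $n/2$ features with weights in $V_{\eta_0}$. By the first bound in (6), fewer than $n/4$ of them have $|\langle r_t,\phi_j\rangle_m|>2\sqrt{\tau_0}=\eta_0/R_0$.

Apply Lemma 7 with parameters $(\eta_0,1/4)$ to the others. It gives $\sup_{V_{\eta_0}}|s_{t,\ell}|\le2\eta_0$ for every $\ell$. By (8), $|\langle r_t,f\rangle_m|\le3KB\eta_0\le\varepsilon/8$, which is (9). This iterate has $N_t<n/\alpha$ features. ∎

## C Proofs of the Lower Bounds

In this appendix constants may also depend on $q$. The symbols $o_P$ and $O_P$ refer to $d\to\infty$, in the Euclidean norm for vectors and the operator norm for matrices.

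Let $A_j$ be the $j$-th column of $A$, and put $G=AA^*/N$. When $G$ is invertible,
$$c_0=A^*\lambda/N,\qquad\lambda=G^{-1}y,\qquad N\|c_0\|_2^2=y^*G^{-1}y .$$
The first round thus ranks features by the *score* $|A_j^*\lambda|$.

Let $\beta_0=\mathbb E\cos^2w$ and $\beta_1=\mathbb E\sin^2w$ for $w\sim\mathcal N(0,\sigma^2)$. For $x,x'\in\{\pm1\}^q$,
$$\mathbb E_{w\sim\rho}\,e^{i\langle w,x-x'\rangle}=\prod_{l=1}^q(\beta_0+\beta_1x_lx_l')=\sum_{U\subseteq[q]}\beta_0^{q-|U|}\beta_1^{|U|}\chi_U(x)\chi_U(x'). \tag{11}$$

### C.1 Proof of Theorem 3

**Construction.** Let $z_1,z_2,z_3$ be independent uniform signs, and put
$$v=z_1z_2z_3,\qquad u=\tfrac12(z_1+z_2+z_3),\qquad y=u-\tfrac12v .$$
Then $y\in\{\pm1\}$ is the majority of the $z_i$, and
$$\mathbb E[yz_i]=\tfrac12,\qquad\mathbb E[yv]=-\tfrac12,\qquad\mathbb E[z_iv]=0 .$$
Split each $\zeta\in\{y,v,z_1,z_2,z_3\}$ into $q$ *shares*. The first $q-1$ shares are fresh uniform signs, and the last is chosen so that the product is $\zeta$. The coordinates of $x$ are:

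- the shares of $y$, once each, so that $y=x_1\cdots x_q$;
- each share of $v$, repeated $r_v=\lceil(M\log d/\kappa_0)^{1/q}\rceil$ times;
- each share of each $z_i$, repeated $r_z=\lceil d/(\log d)^{1/(2q)}\rceil$ times;
- independent uniform signs, called *noise coordinates*, in the remaining $d-o(d)$ positions.

A block is a *$\zeta$-block* if it contains a copy of every share of $\zeta$. It is *pure* if it contains only noise coordinates. All other blocks are *mixed*. A mixed block misses a share of every $\zeta$, so its coordinates, together with all noise coordinates, are independent of $(z_1,z_2,z_3)$.

There are $M_0=(1-o(1))M$ pure blocks. There are $r_v^q+1$ blocks of type $v$ or $y$, and the hypotheses give
$$m(r_v^q+1)/M=O(m\log d/\kappa_0)=o(1). \tag{12}$$

We will show that the numerous $z_i$-blocks fit $u$. The vector $\lambda$ is then more correlated with $v$ than with $y$, so the $v$-blocks outrank the true block.

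**Step 1: The pure blocks are well conditioned.** Write $G=G_0+H$, where $G_0$ is the contribution of the pure blocks. Apply (F5) to the vectors $Z_k=(\chi_S(x_k))_{S\text{ pure}}$.

For $k\ne l$, the inner product $\langle Z_k,Z_l\rangle$ is a polynomial of degree $q$ in independent signs, with second moment $M_0$. By (F4) with $r=2+2\log m$,
$$\mathbb E\max_{k\ne l}\langle Z_k,Z_l\rangle^2\le CM_0\log^qm .$$
Hence
$$\mathbb E\|\Gamma-I\|\le C\sqrt{m(\log m)^{q+1}/M_0}=o(1). \tag{13}$$

By (11), the mean of $G_0$ over the weights satisfies $\bar G_0\succeq\beta_1^q(M_0/M)\Gamma$. With $\beta=\beta_1^q/4$, it follows that $\bar G_0\succeq2\beta I$ with probability $1-o(1)$. Apply (F6) to $\bar G_0^{-1/2}G_0\bar G_0^{-1/2}$, whose summands have norm at most $m/(2\beta N)=O((\log d)^{-q-2})$. This gives $G_0\succeq\beta I$ with probability $1-o(1)$.

This event depends only on the weights and the noise coordinates. We work on it, and the second moments below are conditional on those variables. Put $W=G_0^{-1}$. Then $\|W\|\le1/\beta$, and $\operatorname{tr}W\ge m$ because $\operatorname{tr}G_0\le m$.

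**Step 2: The dual vector.** We show that
$$\lambda=-\tfrac12Wv+o_P(\sqrt m). \tag{14}$$

The $z_i$-blocks contain $nr_z^q$ features with independent weights, all acting on the same $q$ shares. Regard these features as vectors in $\mathbb C^{2^q}$. Their empirical second-moment matrix converges in probability to the positive definite matrix (11). With probability $1-o(1)$, they therefore represent $z_i$ with squared coefficient norm at most $C/(nr_z^q)$. Thus
$$\beta\|G^{-1}u\|_2^2\le u^*G^{-1}u=N\min_{Ab=u}\|b\|_2^2\le CM/r_z^q\le C\sqrt{\log d}=o(m).$$

Next put $e=G^{-1}v-Wv=-G^{-1}HWv$. Since $0\preceq H\preceq G$, we have $HG^{-1}H\preceq H$. Hence
$$\beta\|e\|_2^2\le e^*Ge\le v^*WHWv=\frac1N\sum_{j\text{ not pure}}|A_j^*Wv|^2 .$$
If $j$ lies in a mixed block or a $z_i$-block, then $v$ is independent of $(A_j,W)$, so the $j$-th term has mean at most $m/\beta^2$. There are $o(N)$ such terms. Every term from a $v$-block or the $y$-block is at most $m^2/\beta^2$. By (12), the right side has mean $o(m)$. This proves (14).

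**Step 3: The scores.** Let $\chi$ be the product of a subset of the shares of one $\zeta$. There are boundedly many such products, and we claim that each satisfies
$$\chi^\top Wv=\mathbb E[\chi v]\operatorname{tr}W+O_P(\sqrt m). \tag{15}$$
If $\chi=1$, the left side has second moment at most $m/\beta^2$. Otherwise both $\chi$ and $v$ have mean zero. The diagonal part of $\sum_{k,l}W_{kl}\chi_kv_l$ then has the stated mean and variance at most $m/\beta^2$. The off-diagonal part has second moment at most $2\|W\|_F^2\le2m/\beta^2$. This proves (15).

For a proper subset of the shares, $\mathbb E[\chi v]=0$. Expand a feature of a $\zeta$-block as $\prod_l(\cos w_{j,l}+ix_l\sin w_{j,l})$, and use (14) and (15). Uniformly over all such features,
$$|A_j^*\lambda|=\tfrac12\operatorname{tr}W\cdot|\mathbb E[\zeta v]|\prod_{l=1}^q|\sin w_{j,l}|+o_P(m).$$
Every feature of the $y$-block or of a $z_i$-block thus has score at most $\frac14\operatorname{tr}W+o_P(m)$. A feature of a $v$-block with $\prod_l|\sin w_{j,l}|\ge\frac34$ has score at least $\frac38\operatorname{tr}W-o_P(m)$.

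The $v$-blocks contain $nr_v^q\ge N_1\log d$ features. Each meets this last condition independently, with a fixed positive probability. So, with probability $1-o(1)$, more than $N_1$ of them do. Since $\operatorname{tr}W\ge m$, the first round then discards the $y$-block and all $z_i$-blocks entirely.

**Step 4: The risk.** Every remaining feature is independent of each $z_i$. For $t\ge1$ we therefore have $\mathbb E[(y-f_{c_t})z_i]=\frac12$ for $i=1,2,3$. Bessel's inequality gives $\mathrm{err}(f_{c_t})\ge\frac34$.

For $t=0$, only the $v$-blocks and the $y$-block are correlated with $v$. Since $N\|c_0\|_2^2\le m/\beta$, Cauchy–Schwarz and (12) give
$$|\mathbb E[f_{c_0}v]|\le\sqrt{n(r_v^q+1)}\,\|c_0\|_2=o(1).$$
Hence $\mathrm{err}(f_{c_0})\ge(\mathbb E[(y-f_{c_0})v])^2\ge\frac14-o(1)$. ∎

### C.2 Proof of Proposition 5

Let $v$ and $z$ be independent uniform signs. Set $x_1=v$, and let the next $r=\lceil d/\sqrt{\log d}\rceil$ coordinates equal $z$. Let the remaining $d_0$ coordinates be independent uniform signs. Then $y=(v+z)/2$.

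By (11) and (13) with $q=1$, the mean of $G$ over the weights is $\bar G=\Sigma+F$, where
$$\Sigma=\beta_0\mathbf 1\mathbf 1^\top+\beta_1\frac rd\,zz^\top,\qquad F=\frac{\beta_1}d(vv^\top+d_0\Gamma)=\beta_1I+o_P(1).$$
Since $\mathbf 1^\top z=O_P(\sqrt m)$, both nonzero eigenvalues of $\Sigma$ are at least $cm/\sqrt{\log d}$ with probability $1-o(1)$. This quantity tends to infinity. Hence $\bar G^{-1}=\Pi/\beta_1+o_P(1)$, where $\Pi$ is the orthogonal projection onto $\{\mathbf 1,z\}^\perp$.

By (F6),
$$G^{-1}=\bar G^{-1/2}(I+E)\bar G^{-1/2},\qquad\|E\|=O_P\big(\sqrt{m\log m/N}\big)=O_P(1/\log d).$$
Since $\Pi y=v/2+O_P(1)$, it follows that
$$\lambda=v/(2\beta_1)+o_P(\sqrt m). \tag{16}$$

**The copies of $z$ have small scores.** Let $\chi\in\{\mathbf 1,z\}$. We can write $\chi=\Sigma h$ with $\|h\|_2=O_P(\sqrt{\log d/m})=o_P(1)$. Therefore
$$\bar G^{-1}\chi=h-\bar G^{-1}Fh=o_P(1).$$
Also $\bar G\succeq c(r/d)\chi\chi^\top$, so $\|\bar G^{-1/2}\chi\|_2=O((\log d)^{1/4})$. Together with the bound on $E$, this gives $G^{-1}\chi=o_P(1)$. Hence $\chi^\top\lambda=o_P(\sqrt m)$. Every feature on a copy of $z$ thus has score at most
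$$|\mathbf 1^\top\lambda|+|z^\top\lambda|=o_P(\sqrt m).$$

**Most other features have larger scores.** A feature with weight $w$ on a noise coordinate $\xi$ has score at least $|\sin w|\,|\xi^\top\lambda|-|\mathbf 1^\top\lambda|$. By (16), the average of $|\xi^\top(\lambda-v/(2\beta_1))|^2$ over the noise coordinates is at most $\|\Gamma\|\,o_P(m)=o_P(m)$. Given $v$, the variables $\xi^\top v/\sqrt m$ are independent, identically distributed and asymptotically standard normal.

There is consequently a constant $c>0$, depending on $p$ and $\sigma$, such that at least $(1-p/2)N$ features have score at least $c\sqrt m$, with probability $1-o(1)$. The first round then discards every feature on a copy of $z$.

**The risk.** All later predictors are independent of $z$, so their risk is at least $(\mathbb E[yz])^2=\frac14$. For the first iterate,
$$|\mathbb E[f_{c_0}v]|\le\sqrt n\,\|c_0\|_2=O_P(\sqrt{m/d})=o_P(1),$$
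while $\mathbb E[yv]=\frac12$. Its risk is therefore at least $\frac14-o_P(1)$. ∎
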